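# The maximum 2D subarray polytope: worst-case strength of inequalities with bounded right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *2D subarray polytope* is the convex hull of the zero matrix and the incidence vectors of the rectangles of an $m\times n$ array. The families of facets found for it by Koch and Marenco have integer coefficients and right-hand side 1. We ask how well the polytope is approximated by nonnegativity and *all* valid integer inequalities with right-hand side at most $k$. For $k=1$, the worst-case ratio between the resulting bound and the optimum is $\Theta(\sqrt{\min\{m,n\}})$, and separation is NP-hard. For every fixed $k\ge2$, the ratio is at most $k/(k-1)$ and tends to this value as $m,n\to\infty$. Right-hand sides at most 2 give a bounded ratio even with coefficients in $\{-1,0,1\}$. For arrays of fixed dimension $d\ge2$, the ratio is bounded if and only if $k\ge2^{d-1}$.

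*Keywords:* maximum subarray problem, valid inequalities, integrality gap, separation

## 1. Introduction

The maximum 2D subarray problem asks for a block of consecutive rows and columns of a real matrix with the largest sum. Koch and Marenco [1] met it as the pricing problem for rectilinear picture compression and began the study of its polytope $P^\square_{m,n}$. They described several families of facets and observed that these greatly reduce the dual bound on small random instances.

All these families have the form $\pi\cdot x\le1$ with $\pi$ integer. For a single row, such inequalities and nonnegativity describe the polytope, as shown by Dahl [2]. For general arrays, the conclusions of [1] propose to characterize the facets with coefficients in $\{-1,0,1\}$ and to study separation. We ask how far this approach can go. If every valid integer inequality with right-hand side 1 were available, how good would the bound be? What is gained by allowing right-hand side $k$?

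We measure a relaxation by its *gap*, the worst ratio between its bound and the optimum. Table 1 gives the answers. No collection of integer inequalities with right-hand side 1 has a bounded gap, and raising the right-hand side to 2 is enough to obtain one.

| Valid inequalities added to $x\ge0$ | Gap | Reference |
|---|---|---|
| Integer, right-hand side 1, at most $s$ positive coefficients | at least $mn/(2s)$ | Proposition 1 |
| Checkerboard facets | $\Theta(\sqrt{\min\{m,n\}})$ | Theorems 1, 2 |
| All integer, right-hand side 1 | $\Theta(\sqrt{\min\{m,n\}})$ | Theorem 2 |
| All integer, right-hand side at most $k$, for $k\ge2$ | at most $k/(k-1)$, tight as $m,n\to\infty$ | Theorem 3 |
| All with coefficients in $\{-1,0,1\}$, right-hand side at most 2 | $O(1)$ | Theorem 4 |

Table 1: Worst-case strength of classes of valid inequalities for $P^\square_{m,n}$.

Comparing classes of inequalities by their worst case follows Goemans [3]. For other polytopes, related studies restrict the support [4] or the pitch [5] of the inequalities. Benchetrit et al. [6] round coefficients to approximate 0/1 polytopes of bounded notch. The least $\rho$ with $x\in\rho P^\square_{m,n}$ is the value of the fractional rectangle segmentation problem of Engel [7] and Kalinowski [8]. We know of no earlier work on the gaps in Table 1.

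The paper is organized as follows. Section 2 defines the relaxations and collects basic tools. Section 3 treats right-hand side 1. Section 4 treats larger right-hand sides and higher dimensions. Section 5 deals with separation and random instances, and Section 6 lists open questions.

## 2. The 2D subarray polytope and its closures

Write $[m]=\{1,\dots,m\}$ and $(a,b]=\{a+1,\dots,b\}$. The elements of $[m]\times[n]$ are *pixels*. A *rectangle* is a set $R=(a,b]\times(c,d]$ with $0\le a<b\le m$ and $0\le c<d\le n$. The polytope $P^\square_{m,n}$ is the convex hull of $\mathbf 0$ and the incidence vectors of the rectangles.

For matrices of equal size, $A\cdot x=\sum_{i,j}A_{ij}x_{ij}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, and $\mathbf 1$ is the all-ones matrix. We write $A(R)$ for the sum of $A$ over $R$, and define
$$\operatorname{opt}(A)=\max\{0,\max_RA(R)\},\qquad \|A\|_\square=\max_R|A(R)|.$$
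Thus $\pi\cdot x\le\pi_0$ is valid if and only if $\operatorname{opt}(\pi)\le\pi_0$.

**Definition 1.** *For an integer $k\ge1$, let $Q^k_{m,n}$ be the set of $x\ge0$ satisfying every valid inequality $\pi\cdot x\le\pi_0$ with $\pi\in\mathbb Z^{m\times n}$ and $\pi_0\in[k]$. The* gap *of a set $Q\supseteq P^\square_{m,n}$ is the least $\rho$ with $Q\subseteq\rho P^\square_{m,n}$. We denote the gap of $Q^k_{m,n}$ by $\gamma_k(m,n)$.*

The gap is at most $\rho$ exactly when $A\cdot x\le\rho\operatorname{opt}(A)$ for all real $A$ and all $x\in Q$. If $\operatorname{opt}(A)=0$, then $A\le0$ and this follows from $x\ge0$.

The function $\gamma_k$ is nondecreasing in $m$ and $n$. Indeed, valid inequalities restrict to valid inequalities, so padding with zeros preserves membership in the closure. Padding also leaves $\operatorname{opt}(A)$ unchanged.

**Proposition 1.** *Let $Q$ be defined by $x\ge0$ and valid integer inequalities with right-hand side 1, each with at most $s\ge1$ positive coefficients. Then $Q$ has gap at least $mn/(2s)$.*

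*Proof.* No coefficient exceeds 1, so $Q$ contains $[0,1/s]^{m\times n}$. The matrix $A_{ij}=(-1)^{i+j}$ has $\operatorname{opt}(A)=1$ and at least $mn/2$ entries equal to 1. $\square$

Hence the families of Theorems 3–5 and 7–9 and Corollaries 2–3 of [1], for which $s=O(m+n)$, leave a gap of $\Omega(\min\{m,n\})$. This argument says nothing about dense inequalities, which Theorems 2 and 6 of [1] allow.

A *corner matrix* is a matrix $S$ indexed by $\{0,\dots,m\}\times\{0,\dots,n\}$. It defines an $m\times n$ matrix $\partial S$ by
$$(\partial S)_{ij}=S(i,j)-S(i-1,j)-S(i,j-1)+S(i-1,j-1).$$
For $R=(a,b]\times(c,d]$, telescoping gives
$$\partial S(R)=S(b,d)-S(a,d)-S(b,c)+S(a,c).\tag{1}$$
Every $A$ equals $\partial S_A$, where $S_A(a,c)=\sum_{i\le a,\,j\le c}A_{ij}$ is its matrix of prefix sums.

**Lemma 1.** *Let $\operatorname{opt}(A)\le\kappa$ and $t=A\cdot\mathbf 1$.*

*(a) All entries of $S_A$ lie in $[t-2\kappa,\kappa]$.*

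*(b) Raising every entry of $A$ below $-3\kappa$ to $-3\kappa$ preserves $\operatorname{opt}(A)\le\kappa$.*

*Proof.* The complement of $(0,a]\times(0,c]$ splits into at most two rectangles, which gives (a). For (b), change one pixel at a time. A rectangle containing that pixel splits into the pixel and at most four other rectangles, so its new sum is at most $4\kappa-3\kappa$. $\square$

The next lemma applies the classical device of rounding cumulative sums with a common random offset. We refer to [9] for unbiased matrix rounding in general.

**Lemma 2.** *Let $A$ be real, let $\theta$ be uniform in $[0,1)$, and put $A^\theta=\partial\lfloor S_A+\theta\mathbf 1\rfloor$, rounding entrywise. Then $A^\theta$ is integer, $\mathbb EA^\theta=A$, and $\|A^\theta-A\|_\square<2$ for every $\theta$.*

*Proof.* For real $z$ we have $\mathbb E\lfloor z+\theta\rfloor=z$ and $\lfloor z+\theta\rfloor-z\in(\theta-1,\theta]$. By (1), the error on a rectangle is a sum of two differences of numbers in this interval. $\square$

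We shall use three standard facts. The first two can be found in [10]. Let $W$ be a vector of independent uniform signs, let $v$ be a real vector, and let $V$ be a finite nonempty set of real vectors. Then
$$\mathbb E|v\cdot W|\ge\|v\|_2/\sqrt2,\tag{2}$$
$$\mathbb E\max_{v\in V}v\cdot W\le\sqrt{2\ln|V|}\,\max_{v\in V}\|v\|_2.\tag{3}$$

For the third, a family $\mathcal F\subseteq\{0,1\}^N$ *shatters* a set of coordinates if it realizes every 0/1 pattern on them. Its *VC-dimension* is the largest size of a shattered set. Suppose this dimension is at most $D$, and let $0<\delta\le1$. Haussler's packing lemma [11] gives a subfamily of size at most
$$e(D+1)(2e/\delta)^D\tag{4}$$
such that every member of $\mathcal F$ is within Hamming distance $\delta N$ of some member of the subfamily.

## 3. Inequalities with right-hand side 1

### 3.1. Checkerboard inequalities

A vector with entries in $\{-1,0,1\}$ is *alternating* if its nonzero entries alternate in sign. It is *proper* if, in addition, it is nonzero and its first and last nonzero entries are 1. Write $(\alpha\otimes\beta)_{ij}=\alpha_i\beta_j$. For proper $\alpha$ and $\beta$, we call $(\alpha\otimes\beta)\cdot x\le1$ a *checkerboard inequality*. It is the product of two interval constraints of [2].

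**Proposition 2.** *Every checkerboard inequality induces a facet of $P^\square_{m,n}$.*

*Proof.* The sum of an alternating vector over an interval lies in $\{-1,0,1\}$, which gives validity.

We claim that the incidence vectors $u$ of intervals with $\alpha\cdot u=1$ span $\mathbb R^m$. They include the unit vector $e_i$ when $\alpha_i=1$. Every maximal run of zeros of $\alpha$ is adjacent to a 1, so their differences give $e_i$ when $\alpha_i=0$. When $\alpha_i=-1$, we then obtain $e_i$ from the interval joining the two neighboring 1s.

The same holds for $\beta$. Hence the rectangles satisfying the inequality with equality span $\mathbb R^{m\times n}$. $\square$

Let $C_{m,n}$ be the set of $x\ge0$ satisfying all checkerboard inequalities.

**Lemma 3.** *If $x\in C_{m,n}$, then $|(\alpha\otimes\beta)\cdot x|\le9$ for all alternating $\alpha$ and $\beta$.*

*Proof.* Write $\alpha=\alpha'-u$ and $\beta=\beta'-v$, where $\alpha',\beta'$ are proper or zero, and $u,v$ are sums of at most two unit vectors. Each of $-\alpha'$ and $-\beta'$ is entrywise at most a proper or zero vector. Unit vectors are proper and $x\ge0$, so expanding the product gives $(\alpha\otimes\beta)\cdot x\le1+2+2+4$. The same argument applies to $-\alpha$. $\square$

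The next proof uses a dyadic argument of Rademacher–Menshov type.

**Theorem 1.** *The gap of $C_{m,n}$ is $O(\sqrt{\min\{m,n\}})$.*

*Proof.* Let $x\in C_{m,n}$. By symmetry, it suffices to write $x$ as a nonnegative combination of rectangles with total weight $O(\sqrt m)$. We use only $x\ge0$ and the conclusion of Lemma 3. Both survive the addition of zero rows, so assume $m=2^p$.

*Step 1: a bound on differences.* Put $x_{i0}=x_{i,n+1}=0$. For $0\le c\le n$, let $h_c(i)=x_{i,c+1}-x_{ic}$ for $i\in[m]$, and let $h_c(0)=0$. Given signs $s_0,\dots,s_n$, the vector $\beta_j=(s_{j-1}-s_j)/2$ is alternating, and
$$\sum_cs_c\sum_i\alpha_ih_c(i)=2(\alpha\otimes\beta)\cdot x.$$
Therefore $\sum_c|\sum_i\alpha_ih_c(i)|\le18$ for every alternating $\alpha$.

For $0\le\ell\le p$, let $\mathcal D_\ell$ be the partition of $[m]$ into $2^\ell$ equal intervals. For $I=(a,b]$, put $\Delta_c(I)=h_c(b)-h_c(a)$. The sum of $e_b-e_a$ over any subfamily of $\mathcal D_\ell$ is alternating, where $e_0=0$. Hence $\sum_c|\sum_{I\in\mathcal D_\ell}\epsilon_I\Delta_c(I)|\le36$ for all signs $\epsilon_I$. Averaging over the signs and using (2), we get
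$$\sum_c\Big(\sum_{I\in\mathcal D_\ell}\Delta_c(I)^2\Big)^{1/2}\le51.\tag{5}$$

For $I=(a,b]\in\mathcal D_\ell$, define
$$w_c(I)=\sum_{\ell'=\ell}^p\Big(\sum_{I'\in\mathcal D_{\ell'},\,I'\subseteq I}\Delta_c(I')^2\Big)^{1/2}.$$
If $i\in I$, then $(a,i]$ is a disjoint union of dyadic subintervals of $I$, at most one from each level. Thus $|h_c(i)-h_c(a)|\le w_c(I)$. By the Cauchy–Schwarz inequality and (5),
$$\sum_{I\in\mathcal D_\ell}\sum_cw_c(I)\le51\cdot2^{\ell/2}(p-\ell+1).\tag{6}$$

*Step 2: the decomposition.* For a dyadic interval $I=(a,b]$, let $g_I(j)=\min_{i\in I}x_{ij}$. The difference $g_I(c+1)-g_I(c)$ lies between the minimum and the maximum of $h_c$ on $I$. It is therefore within $w_c(I)$ of $h_c(a)$, and so is the corresponding difference for either half of $I$.

Put $f_{[m]}=g_{[m]}$, and put $f_{I'}=g_{I'}-g_I$ when $I'$ is a half of $I$. These vectors are nonnegative and vanish at $0$ and $n+1$. They satisfy
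$$|f_{[m]}(c+1)-f_{[m]}(c)|\le w_c([m]),\qquad|f_{I'}(c+1)-f_{I'}(c)|\le2w_c(I).$$
Telescoping gives $x_{ij}=\sum_{I\ni i}f_I(j)$, where the sum runs over dyadic intervals.

Splitting the level sets of $f_I$ into maximal intervals writes $f_I$ as a nonnegative combination of intervals with total weight $\frac12\sum_c|f_I(c+1)-f_I(c)|$. The products of $I$ with these intervals decompose $x$ into rectangles. By (6), the total weight is at most
$$3\cdot51\sum_{\ell=0}^p2^{\ell/2}(p-\ell+1)=O(2^{p/2}).\qquad\square$$

### 3.2. A matching lower bound for all inequalities

A 0/1 matrix $T$ is *identity-free* if there are no rows $a<b$ and columns $c<d$ with
$$T(a,c)=T(b,d)=1,\qquad T(a,d)=T(b,c)=0.$$
This property passes to submatrices and to the transpose. By (1), a 0/1 corner matrix $T$ is identity-free if and only if $\operatorname{opt}(\partial T)\le1$.

We shall show that all such matrices correlate weakly with random signs. We begin by counting them. The general bound of Fox, Pach and Suk [12, Theorem 3.2] for VC-dimension 2 gives the next lemma with an extra logarithm in the exponent. We remove it with the sorting procedure of the positional Burrows–Wheeler transform [13].

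**Lemma 4.** *There are $\exp(O(q^{3/2}))$ identity-free matrices with at most $q$ rows and at most $q$ columns.*

*Proof.* Fix the dimensions. Process the columns from left to right while maintaining an order of the rows, initially the natural one. At column $c$, record the word $z_c$ obtained by reading the column in the current order. Then move the rows with a 0 ahead of the rows with a 1, keeping the order within both groups. The recorded words determine the matrix.

Let $X_c$ be the number of pairs of positions of $z_c$ in which a 1 precedes a 0. These are exactly the pairs of rows whose order changes at column $c$. Rows $a<b$ first change order at a column where they read $(1,0)$. To change back they would need a later column where they read $(0,1)$, which is forbidden. Hence $\sum_cX_c\le q^2$, and so $\sum_c\sqrt{X_c}\le q^{3/2}$.

A word of given length is determined by its number of 1s and by the number of 0s after each 1. The nonzero values among the latter form a partition of $X_c$. An integer $X\ge0$ has at most $e^{3\sqrt X}$ partitions [14]. There are at most $(q^2+1)^q$ sequences $(X_c)$, and each arises from at most $(q+1)^qe^{3q^{3/2}}$ matrices. $\square$

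For $W\in\{-1,1\}^{n\times n}$, let $M(W)$ be the maximum of $\partial T\cdot W$ over the identity-free corner matrices $T$. We estimate it by Dudley's chaining method (see [10]).

**Lemma 5.** *If $W$ has independent uniform entries, then $\mathbb EM(W)=O(n^{3/2})$.*

*Proof.* Let $N=n+1$ and $L=\lceil\frac12\log_2N\rceil$, and let $T$ be an identity-free corner matrix. Two rows reading $101$ and $010$ on three columns contain the forbidden pattern, whichever row comes first. So the family of rows of $T$ has VC-dimension at most 2, and the same holds for the columns.

Fix $\ell\in[L]$. By (4) with $\delta=2^{-\ell}$, we can replace each row by one of at most $q=250\cdot4^\ell$ representative rows, changing at most $\delta N^2$ entries in all. Every new row is a copy of a row of $T$, so the columns still have VC-dimension at most 2. Replace them by representatives in the same way, and call the result $T_\ell$. It differs from $T$ in at most $2^{1-\ell}N^2$ entries.

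The matrix $T_\ell$ is described by a submatrix of $T$ of size at most $q\times q$ and by two maps from an $N$-element set to $[q]$. By Lemma 4, as $T$ varies, $T_\ell$ takes at most
$$\exp(O(N\ell+8^\ell))$$
values. Put $T_0=0$ and $T_{L+1}=T$. The same count holds for $\ell=L+1$, by Lemma 4 and $N^{3/2}\le8^L$.

For $1\le\ell\le L+1$, the matrix $T_\ell-T_{\ell-1}$ has $O(2^{-\ell}N^2)$ nonzero entries, all equal to $\pm1$. Moreover, $\|\partial U\|_2\le4\|U\|_2$ for every corner matrix $U$. Applying (3) to each term of $T=\sum_\ell(T_\ell-T_{\ell-1})$ gives, for an absolute constant $c_0$,
$$\mathbb EM(W)\le c_0\sum_{\ell=1}^{L+1}N2^{-\ell/2}\sqrt{N\ell+8^\ell}\le c_0\sum_{\ell=1}^{L+1}\big(N^{3/2}\sqrt\ell\,2^{-\ell/2}+N2^\ell\big)=O(N^{3/2}).\qquad\square$$

**Theorem 2.** $\gamma_1(m,n)=\Theta(\sqrt{\min\{m,n\}})$.

*Proof.* Since $Q^1_{m,n}\subseteq C_{m,n}$, Theorem 1 gives the upper bound. For the lower bound, monotonicity lets us assume $m=n\ge2$.

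Let $W$ be a sign matrix and $M=M(W)$. The indicator of $\{(a,c):a\ge i,\ c\ge j\}$ and its complement are identity-free, and they give the values $W_{ij}$ and $-W_{ij}$. Hence $M\ge1$, and the point
$$x=\tfrac13(\mathbf 1+W/M)$$
is nonnegative.

We claim that $x\in Q^1_{n,n}$. Let $\pi$ be integer with $\operatorname{opt}(\pi)\le1$, and let $t=\pi\cdot\mathbf 1$. For an integer $h$, let $T^h$ be the indicator of the entries of $S_\pi$ that are at least $h$. This matrix is identity-free, since by (1) the forbidden pattern would give a rectangle with $\pi(R)\ge2$. Lemma 1(a) gives $\pi=\sum_{h=t-1}^1\partial T^h$, a sum of $3-t$ terms. Therefore
$$\pi\cdot x\le\tfrac13\big(t+(3-t)\big)=1,$$
which proves the claim.

We now construct an objective. For $a,c\in[n-1]$, put
$$Z(a,c)=W_{ac}-W_{a+1,c}-W_{a,c+1}+W_{a+1,c+1}.$$
Let $U$ be the corner matrix equal to 1 where $Z>0$ and to 0 everywhere else. By (1), $\operatorname{opt}(\partial U)\le2$ and $\partial U\cdot\mathbf 1=0$. Also,
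$$Y(W):=\partial U\cdot W=\sum_{a,c}\max\{Z(a,c),0\}.$$
Thus $\gamma_1(n,n)\ge Y(W)/(6M(W))$ for every $W$.

For uniform $W$ we have $\mathbb EY=\frac34(n-1)^2$. Some $W$ satisfies $Y(W)/M(W)\ge\mathbb EY/\mathbb EM$, and this ratio is $\Omega(\sqrt n)$ by Lemma 5. $\square$

Thus all other integer inequalities with right-hand side 1, taken together, improve the gap of the checkerboard inequalities by at most a constant factor.

## 4. Inequalities with larger right-hand side

### 4.1. The limiting gap

Lemma 2 will give $\gamma_k\le k/(k-1)$ directly. To show that this is tight, we first study integer matrices whose rectangle sums are bounded on both sides, and then reduce to that case.

A *threshold matrix* is a 0/1 matrix $F$ for which there are reals $p_u,q_v$ such that $F(u,v)=1$ exactly when $p_u\le q_v$. The rows of such a matrix are nested, so a threshold corner matrix satisfies $\|\partial F\|_\square\le1$.

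**Lemma 6.** *Let $k\ge1$ be an integer and let $\pi$ be an integer matrix with $\|\pi\|_\square\le k$. Then $\pi=\partial F-\partial B$, where $F$ is a threshold matrix and $B$ has entries in $\{0,\dots,k-1\}$.*

*Proof.* Let $S=S_\pi$, and let $p_u$ be the mean of row $u$ of $S$. The difference $(S(u,v)-p_u)-(S(u',v)-p_{u'})$ is the mean over $v'$ of
$$S(u,v)-S(u,v')-S(u',v)+S(u',v').$$
By (1), each of these terms is at most $k$, and the term with $v'=v$ is zero. So the difference is less than $k$.

With $q_v=\max_u(S(u,v)-p_u)$, we get $0\le p_u+q_v-S(u,v)<k$. Since $S$ is integer, $B(u,v)=\lfloor p_u+q_v\rfloor-S(u,v)$ lies in $\{0,\dots,k-1\}$. Finally,
$$\lfloor p_u+q_v\rfloor=\lfloor p_u\rfloor+\lfloor q_v\rfloor+F(u,v),$$
where $F(u,v)=1$ exactly when the fractional parts of $p_u$ and $q_v$ add up to at least 1. This $F$ is a threshold matrix, and $\partial$ annihilates the other two terms. $\square$

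A corner matrix $\sigma$ is *balanced* if all its row and column sums are zero. For such a matrix, define $y^\sigma_{ij}=\sum_{u\ge i,\,v\ge j}\sigma(u,v)$ for every pixel $(i,j)$. Every corner matrix $S$ then satisfies
$$\partial S\cdot y^\sigma=\sum_{u,v}\sigma(u,v)\big(S(u,v)-S(u,0)-S(0,v)+S(0,0)\big)=S\cdot\sigma.\tag{7}$$

The next construction uses a randomly signed graph of large girth. It is in the spirit of the gap instances for the maximum acyclic subgraph problem in [15].

**Lemma 7.** *For every $\varepsilon\in(0,1)$ there are corner matrices $\sigma$ and $S$ of equal size, with $\sigma$ balanced, such that*

*(a) $\pi\cdot y^\sigma\le k-1+\varepsilon k$ for every integer $k\ge1$ and every integer $\pi$ with $\|\pi\|_\square\le k$, and*

*(b) $S\cdot\sigma=1$ and $\|\partial S\|_\square\le1+\varepsilon$.*

*Proof.* Let $L=\lceil1/\varepsilon\rceil$ and $\zeta=\varepsilon/12$. The deletion argument of Erdős [16] gives $\xi>0$ and, for all large $r$, a bipartite graph $G$ with $r$ vertices on each side, $\nu\ge r^{1+\xi}$ edges, and no cycle of length at most $4\cdot3^L$. Identify its sides with the rows and columns of an $r\times r$ matrix.

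Let $\tau$ be the matrix with independent uniform signs on the edges and zeros elsewhere. There are at most $(2r)^{2r}$ threshold matrices $F$ of this size, since the defining reals can be taken in $[2r]$. For each of them, Hoeffding's inequality gives
$$\Pr(|F\cdot\tau|>\zeta\nu)\le2e^{-\zeta^2\nu/2}.$$
For large $r$ we can therefore fix $\tau$ with $|F\cdot\tau|\le\zeta\nu$ for all $F$.

Extend $\tau$ to a balanced corner matrix by adding a row 0 and a column 0. The indicator of any set of rows, or of any set of columns, is a threshold matrix. Hence the absolute values of the new entries add up to at most $(2+2+1)\zeta\nu$. Put $\sigma=2\tau/\nu$. Then $\|\sigma\|_1\le2+10\zeta$, and $F\cdot\sigma\le12\zeta$ for every threshold corner matrix $F$.

For (a), Lemma 6 and (7) give
$$\pi\cdot y^\sigma=F\cdot\sigma+\big(\tfrac{k-1}2\mathbf 1-B\big)\cdot\sigma\le12\zeta+(k-1)(1+5\zeta)\le k-1+\varepsilon k.$$

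For (b), regard row 0 and column 0 as isolated vertices of $G$. Suppose row $u$ and column $v$ are at distance at most $3^L$, and follow the unique shortest path from $u$ to $v$. Add the sign of each edge traversed from a row to a column, and subtract the sign of every other edge. The result $H(u,v)$ is odd, hence nonzero. For $0\le j<L$, define
$$S_j(u,v)=\begin{cases}\frac12\operatorname{sign}H(u,v)&\text{if }\operatorname{dist}(u,v)\le3^j,\\0&\text{otherwise,}\end{cases}$$
and let $S$ be the mean of $S_0,\dots,S_{L-1}$. It equals $\tau/2$ on the edges and vanishes on row 0 and column 0. Thus $S\cdot\sigma=1$.

Fix a rectangle $R=(u,u']\times(v,v']$, and count how many of its four corners have distance at most $3^j$.

- If at most two do, then $|\partial S_j(R)|\le1$.
- If all four do, the four paths form a closed walk that is too short to contain a cycle. It traverses each edge equally often in both directions, so $H(u,v)-H(u',v)+H(u',v')-H(u,v')=0$. These four summands cannot all have the same sign, and again $|\partial S_j(R)|\le1$.
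- If exactly three do, then $|\partial S_j(R)|\le3/2$. By the triangle inequality, the largest of the four distances lies in $(3^j,3^{j+1}]$. This happens for at most one $j$.

Averaging gives $|\partial S(R)|\le1+1/(2L)$. $\square$

A valid inequality may have very negative rectangle sums, so Lemma 7(a) does not yet give a point of $Q^k$. We obtain one by placing many copies of $y^\sigma$ side by side.

**Lemma 8.** *Let $k\ge1$ and $0<\eta<1/3$. Let $\sigma$ be balanced, with $y=y^\sigma$ of size $r\times s$. Assume that $\pi\cdot y\le(1-3\eta)k'$ whenever $k'\in[k]$ and $\pi$ is integer with $\|\pi\|_\square\le k'$. Take a positive integer $K\ge(k+1)r^2\|y\|_1/\eta$, put $n=K(s+1)-1$, and let*
$$x=\eta\mathbf 1+\tfrac1K\,[\,y\mid0\mid y\mid\cdots\mid0\mid y\,],$$
*with $K$ copies of $y$ separated by single zero columns. Then*

*(a) $x\in Q^k_{r,n}$, and*

*(b) for every $S$ of the same size as $\sigma$, the corner matrix $\tilde S=[\,S\mid\cdots\mid S\,]$ with $K$ copies satisfies $\|\partial\tilde S\|_\square\le\|\partial S\|_\square$ and $\partial\tilde S\cdot x\ge S\cdot\sigma-\eta\|\partial S\|_\square$.*

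*Proof.* (a) The choice of $K$ gives $x\ge0$. Let $\pi$ be an integer $r\times n$ matrix with $\operatorname{opt}(\pi)\le k'$, where $k'\in[k]$, and let $t=\pi\cdot\mathbf 1\le k'$. Let $\pi^b$ be the block of $\pi$ facing the $b$th copy of $y$, and put $\mu_b=\max\{0,\|\pi^b\|_\square-k'\}$. Then
$$\pi^b\cdot y\le(1-3\eta)k'+(k+1)\mu_b\|y\|_1.$$
For $\mu_b=0$ this is the hypothesis. Otherwise $\mu_b\ge1$, and the entries of $\pi^b$ have absolute value at most $k'+\mu_b\le(k+1)\mu_b$.

In each block with $\mu_b>0$, choose a rectangle with sum $-k'-\mu_b$. Group these rectangles by their interval of rows. If a group has $z$ rectangles, the rest of the array splits into at most $z+3$ rectangles, each with sum at most $k'$. Hence the values $\mu_b$ in the group add up to at most $3k'-t$.

There are at most $r^2$ groups, so $\sum_b\mu_b\le r^2(3k'-t)$. By the choice of $K$,
$$\pi\cdot x\le\eta t+(1-3\eta)k'+\eta(3k'-t)=k'.$$

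(b) By (1), each rectangle sum of $\partial\tilde S$ is zero or, up to sign, a rectangle sum of $\partial S$. Each block of $\partial\tilde S$ facing a copy of $y$ equals $\partial S$, and (7) completes the proof. $\square$

**Theorem 3.** *For every integer $k\ge2$, we have $\gamma_k(m,n)\le k/(k-1)$ for all $m,n$, and*
$$\lim_{m,n\to\infty}\gamma_k(m,n)=\frac k{k-1}.$$

*Proof.* Let $x\in Q^k_{m,n}$, and scale the objective so that $\operatorname{opt}(A)=k-1$. By Lemma 2, the rectangle sums of $A^\theta$ are integers less than $k+1$. Hence $A\cdot x=\mathbb E[A^\theta\cdot x]\le k$, which is the upper bound.

For the lower bound, take $0<\varepsilon<1/3$ and the matrices $\sigma,S$ of Lemma 7. Put
$$\lambda=\frac{1-3\varepsilon}{1-1/k+\varepsilon}.$$
For $k'\in[k]$ we have $\lambda(k'-1+\varepsilon k')\le(1-3\varepsilon)k'$. So Lemma 8 applies to $\lambda\sigma$ with $\eta=\varepsilon$. It gives $x\in Q^k_{r,n}$ and $A=\partial\tilde S$ with $\operatorname{opt}(A)\le1+\varepsilon$ and $A\cdot x\ge\lambda-\varepsilon(1+\varepsilon)$.

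Thus $\gamma_k(r,n)\ge\lambda/(1+\varepsilon)-\varepsilon$, and by monotonicity the same holds for all larger arrays. Letting $\varepsilon\to0$ proves the result. $\square$

### 4.2. Inequalities with coefficients in $\{-1,0,1\}$

The improvement from right-hand side 1 to right-hand side 2 does not depend on larger coefficients. We make no attempt to optimize the constant below.

**Theorem 4.** *Let $Q$ be defined by $x\ge0$ and all valid inequalities $\pi\cdot x\le\pi_0$ with $\pi\in\{-1,0,1\}^{m\times n}$ and $\pi_0\in\{1,2\}$. The gap of $Q$ is bounded by an absolute constant.*

*Proof.* Since $Q\subseteq C_{m,n}$, Theorem 1 lets us assume $m,n\ge9$. Let $x\in Q$ and $\operatorname{opt}(A)=1/6$. By Lemma 1(b) and $x\ge0$, we may assume $|A_{ij}|\le1/2$ for all pixels.

*Step 1: small coefficients and bounded rectangle sums.* Partition the rows, and likewise the columns, into intervals of lengths between 9 and 17. Let $Z=A^\theta-A$. On each resulting block $I\times I'$, define
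$$B_{ij}=A_{ij}+\frac{Z(\{i\}\times I')}{|I'|}+\frac{Z(I\times\{j\})}{|I|}-\frac{Z(I\times I')}{|I||I'|}.$$
By Lemma 2, $\mathbb EB=A$ and $|B_{ij}|\le\frac12+\frac49+\frac2{81}<1$. Within each block, $B$ has the same row and column sums as $A^\theta$, and these are integers.

The incidence matrix of a bipartite graph is totally unimodular. Hence $B$ is a convex combination of $\{-1,0,1\}$ matrices with these same sums in every block. Sample $\pi$ from this combination, so that $\mathbb E\pi=A$.

For a rectangle $R$, a block contributes nothing to $(\pi-A^\theta)(R)$ if $R$ spans all its rows or all its columns. So at most four blocks contribute, each at most $\frac32\cdot17^2+2$. Since $A^\theta(R)\le2$, we get $\operatorname{opt}(\pi)\le K$ for $K=2000$.

*Step 2: right-hand side 2.* Apply Lemma 2 to $\pi/K$ with a new independent offset, and call the result $\pi'$. Then $\operatorname{opt}(\pi')\le2$ and $\mathbb E\pi'=A/K$.

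Fix a pixel $(i,j)$, and put
$$u=\frac{S_\pi(i,j)-S_\pi(i,j-1)}K,\qquad u'=\frac{S_\pi(i-1,j)-S_\pi(i-1,j-1)}K.$$
Then $\pi'_{ij}$ is the difference between an element of $\{\lfloor u\rfloor,\lceil u\rceil\}$ and an element of $\{\lfloor u'\rfloor,\lceil u'\rceil\}$. The numbers $u$ and $u'$ are multiples of $1/K$ that differ by at most $1/K$. So they lie in a common interval $[z,z+1]$ with $z$ integer, and $\pi'_{ij}\in\{-1,0,1\}$.

Consequently $A\cdot x=K\,\mathbb E[\pi'\cdot x]\le2K$, and the gap is at most $12K$. $\square$

### 4.3. Arrays of higher dimension

A *box* in $[n]^d$ is a product of $d$ nonempty intervals. Define $\gamma_k^{(d)}(n)$ as in Definition 1, with boxes in place of rectangles.

**Theorem 5.** *Fix integers $d\ge2$ and $k\ge1$.*

*(a) If $k\ge2^{d-1}$, then $\gamma_k^{(d)}(n)\le k/(k+1-2^{d-1})$ for all $n$.*

*(b) If $k<2^{d-1}$, then $\gamma_k^{(d)}(n)=\Omega(n^{1/2^d})$.*

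*Proof.* Let $\partial$ take one difference in each coordinate of an array indexed by $\{0,\dots,n\}^d$. Formula (1) now has $2^{d-1}$ positive and $2^{d-1}$ negative corner terms.

(a) The rounding of Lemma 2 changes each box sum by less than $2^{d-1}$. If $\operatorname{opt}(A)=k+1-2^{d-1}$, then $\operatorname{opt}(A^\theta)\le k$, and we conclude as in Theorem 3.

(b) Let $\mathcal T$ be the family of 0/1 corner arrays $T$ with $\operatorname{opt}(\partial T)<2^{d-1}$. No member equals 1 on all positive corners of a box and 0 on all its negative corners. So a set shattered by $\mathcal T$ contains no product of $d$ two-element sets. By a theorem of Erdős [17], a subset of $\{0,\dots,n\}^d$ with this property has $O(n^{d-1/2^{d-1}})$ elements. This bounds the VC-dimension $D$ of $\mathcal T$.

For a sign array $W$ on $[n]^d$, let $M=\max_{T\in\mathcal T}\partial T\cdot W$. As before, $M\ge1$. By (4), each $T\in\mathcal T$ is within distance $2^{-\ell}(n+1)^d$ of an array $T_\ell$ taken from a family of size $\exp(O(D\ell))$. In particular, $T_\ell=T$ once $2^\ell>(n+1)^d$. Put $T_0=0$ and apply (3) to the differences $\partial(T_\ell-T_{\ell-1})$. For uniform $W$, this gives
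$$\mathbb EM=O\Big(\sum_{\ell\ge1}\sqrt{2^{-\ell}n^dD\ell}\Big)=O\big(n^{d-1/2^d}\big).$$

Put $x=(\mathbf 1+W/M)/(d+1)\ge0$. Let $\pi$ be integer with $\operatorname{opt}(\pi)\le k'$, where $k'\in[k]$, and let $t=\pi\cdot\mathbf 1$. The complement of a prefix box splits into at most $d$ boxes, so the prefix sums of $\pi$ lie in $[t-dk',k']$. Their level sets $T^h$ belong to $\mathcal T$, since otherwise some box would have $\pi$-sum at least $2^{d-1}$. Hence $\pi$ is a sum of $(d+1)k'-t$ arrays $\partial T^h$, and $\pi\cdot x\le k'$. So $x$ belongs to the closure.

Finally, choose a 0/1 corner array $U$, supported on $[n-1]^d$, that maximizes $Y=\partial U\cdot W$. The coefficient of each free entry of $U$ is a sum of $2^d$ independent signs, so $\mathbb EY=\Omega(n^d)$. Since $\partial U\cdot\mathbf 1=0$ and $\operatorname{opt}(\partial U)\le2^{d-1}$, some $W$ gives
$$\gamma_k^{(d)}(n)\ge\frac{\mathbb EY}{(d+1)2^{d-1}\,\mathbb EM}=\Omega(n^{1/2^d}).\qquad\square$$

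## 5. Separation and random instances

The complexity of separation is raised in the conclusions of [1]. We settle it for the whole class of integer inequalities with right-hand side 1, and for the subclass characterized in Corollary 1 of [1].

**Theorem 6.** *Given a rational matrix $x\ge0$, it is NP-complete to decide whether $x$ violates a valid inequality $\pi\cdot x\le1$ with $\pi$ integer. The same holds when $\pi$ is required to have entries in $\{-1,0,1\}$.*

*Proof.* By Lemma 1(b), an integer certificate can be taken with entries in $\{-3,\dots,1\}$. So both problems are in NP.

The minimum feedback arc set problem is NP-hard on simple Eulerian digraphs [18]. Thus it is NP-hard to decide whether such a digraph has an acyclic set of more than $b$ arcs, where $b\ge1$ is at most the number of arcs. Let $\mu$ be the largest size of an acyclic arc set.

Form a corner matrix $\sigma$ with one row per vertex and one column per arc. Put 1 at the tail and $-1$ at the head of each arc, and 0 elsewhere. This matrix is balanced because the digraph is Eulerian.

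Let $F$ be a threshold matrix given by $p,q$. An arc contributes at most 1 to $F\cdot\sigma$, and its contribution is positive only if $p$ strictly increases along it. Hence $F\cdot\sigma\le\mu$. Equality holds when $p$ is a topological numbering of a largest acyclic set and $q_v$ is the number of the tail of $v$.

Let $\eta=1/(8b)$. Construct $x$ as in Lemma 8 from $(1-3\eta)\sigma/b$, with $k=1$ and the least admissible $K$. This takes polynomial time. The nonnegativity of $x$ and part (b) of that lemma do not use its hypothesis on integer matrices.

- If $\mu\le b$, then Lemma 6 and (7) give that hypothesis. Hence $x$ violates no valid integer inequality with right-hand side 1.
- If $\mu\ge b+1$, take an optimal $F$ and let $\pi=\partial\tilde F$. Then $\|\pi\|_\square\le1$, so $\pi\cdot x\le1$ is valid and has coefficients in $\{-1,0,1\}$. However, $\pi\cdot x\ge(1-3\eta)(1+8\eta)-\eta>1$. $\square$

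The guarantee of Theorem 3, in contrast, can be reached without exact separation.

**Proposition 3.** *There is a polynomial-time algorithm that, given $k\ge2$ and a rational $x\ge0$, either certifies $x\in\frac k{k-1}P^\square_{m,n}$ or finds a valid integer inequality with right-hand side $k$ violated by $x$.*

*Proof.* Maximize $A\cdot x$ subject to $A(R)\le k-1$ for all rectangles $R$. This linear program has $O(m^2n^2)$ constraints, and its value is finite because $x\ge0$. If the value is at most $k$, the first alternative holds.

Otherwise, let $A$ be optimal. Every inequality $A^\theta\cdot x\le k$ is valid, and one of them is violated because $\mathbb EA^\theta=A$. The fractional parts of the entries of $S_A$ determine at most $mn+1$ distinct matrices $A^\theta$, and we test them all. $\square$

The experiments in [1] use random matrices, whereas Theorem 2 concerns the worst case. For uniformly random signs, the checkerboard inequalities already give a bound of the right order.

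**Proposition 4.** *If $A$ has independent uniform entries in $\{-1,1\}$, then $\mathbb E\operatorname{opt}(A)$ and $\mathbb E\max_{x\in C_{m,n}}A\cdot x$ are both $\Theta(\sqrt{mn})$.*

*Proof.* By (2), $\mathbb E\operatorname{opt}(A)\ge\frac12\mathbb E|A\cdot\mathbf 1|\ge\sqrt{mn/8}$.

For the upper bound, pad $A$ and $x$ with zeros so that $m$ and $n$ are powers of 2. The Haar basis of $\mathbb R^m$ is orthogonal. It consists of the all-ones vector and, for each dyadic interval of length at least 2, the vector equal to 1 on its first half and $-1$ on its second half. It splits into levels of sizes $K=1,1,2,4,\dots,m/2$, whose vectors have $m/K$ nonzero entries.

A signed sum of the vectors in one level, multiplied by $K/m$, has all its prefix sums (including the empty one) in an interval of length 1. Threshold these prefix sums at a uniform point of the interval and take differences. This writes the scaled sum as an average of alternating vectors.

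Fix a level of size $K$ in $\mathbb R^m$ and a level of size $L$ in $\mathbb R^n$. For $\varphi$ and $\psi$ in these levels, let $y_{\varphi\psi}=\frac{KL}{mn}(\varphi\otimes\psi)\cdot x$ be the corresponding coefficient of $x$. Lemma 3 gives $\sum_\psi|\sum_\varphi\epsilon_\varphi y_{\varphi\psi}|\le9$ for all signs $\epsilon_\varphi$. By (2), the Cauchy–Schwarz inequality and symmetry,
$$\sum_{\varphi,\psi}|y_{\varphi\psi}|\le13\sqrt{\min\{K,L\}}.$$
By (3), $\mathbb E\max_{\varphi,\psi}|A\cdot(\varphi\otimes\psi)|\le\sqrt{2mn\ln(2KL)/(KL)}$. This pair of levels therefore contributes at most $13\sqrt{2mn\ln(2KL)/\max\{K,L\}}$ to the expected maximum. The sum over all pairs of levels is $O(\sqrt{mn})$. $\square$

## 6. Conclusions

We have determined the order of the gap left by all integer inequalities with right-hand side 1, and the exact limiting gap for every larger bound on the right-hand side. Even a complete list of the facets with right-hand side 1 would improve on the checkerboard inequalities by only a constant factor in the worst case. Right-hand side 2 gives a gap of at most 2, so these inequalities are a natural next target for the search for explicit families.

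Several questions remain open. We do not know whether $\gamma_1(n,n)/\sqrt n$ converges. The arrays used in Theorem 3 are very large, and the gap at practical sizes may be well below its limit. For $d\ge3$, Theorem 5 locates the threshold $2^{d-1}$, but we have determined neither the growth rate below it nor the limiting gap from it onward. Finally, the algorithm of Proposition 3 lists all rectangles, so a faster heuristic would be needed to use these inequalities in column generation.
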